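# Exact Sampling of Online Social Networks via Sublinear Random Walk Crawls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for a partial crawl of a network usually depend on its spectral gap $\delta$, which the crawler does not know. We show that knowing the number of edges is enough to remove this dependence. We give a crawler that is told nothing about $\delta$, returns an *exactly* uniform edge of every network, and takes $O(\sqrt{H/\delta}\,\log|E|)$ expected steps, where $H$ is the hitting time. On bounded-degree expanders with $N$ nodes this is $O(\sqrt N\log N)$, whereas earlier exact samplers that need no mixing bound visit all $N$ nodes. A variant with one tuning parameter is also exact on every network and needs $O(\sqrt{N/\delta}\,\log|E|)$ API calls when suitably tuned. We prove matching lower bounds, including the logarithm, for $\delta\ge N^{-1+\Omega(1)}$. As a consequence, edge proportions have exact finite-sample posteriors at sublinear cost.

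**Keywords:** perfect sampling, random walks on graphs, regeneration, Bayesian inference.

## 1 Introduction

Suppose a crawl of an online social network reports that 30% of friendships join users of different gender. How far should we trust this number? Could a community that the crawl never entered change it?

Avrachenkov, Ribeiro and Sreedharan [3] study these questions for statistics
$$\mu(G)=\sum_{e\in E}f(e)$$
of an unknown graph $G=(V,E)$. They merge the seed nodes into a *super-node* and obtain an unbiased estimate from random walk tours. They also seek a posterior that requires neither the spectral gap nor a model of the graph. The one they derive is asymptotic, and the number of tours after which it becomes accurate depends on the unknown graph.

Independent uniform edges would settle the matter, because their likelihood is known. But exact sampling without a mixing bound seems to require reading the whole network, since any unread node might lead to a hidden community. We show that it does not, provided the size of the network is known.

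Let $G$ be a finite simple graph with at least one edge, and let $I_n$ be a set of $n$ seeds meeting every component. An *API call* takes a seed, or a node named in an earlier answer, and returns its list of neighbors. Answers are cached, and the initial calls at the seeds are not counted. A crawler may output only edges or nodes that it has seen. It receives an integer $M\ge2$. We call it **$M$-exact** if, on every network with $|E|\le M$, it halts almost surely and returns a uniformly distributed edge. Only the cost of such a crawler can depend on how well the network mixes.

### Contributions

We construct $M$-exact crawlers whose expected cost is sublinear on well-connected networks when $M$ is close to $|E|$ (Theorems 1 and 2). We prove that this cost is optimal (Theorem 3). On expanders of known size the answer is $\Theta(\sqrt N\log N)$. Slack in the size bound costs a further $\Theta((1-|E|/M)N)$, so a crawler with no size information must read everything. Corollary 1 gives the resulting exact inference.

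### Related Work

Exact sampling from an unknown Markov chain goes back to Asmussen, Glynn and Thorisson [2] and Lovász and Winkler [15]. Propp and Wilson [16] achieve the mean hitting time. These algorithms apply to arbitrary chains and must visit every state. Göbel, Liu, Manurangsi and Pappik [9] make a rapidly mixing chain exact through a rare, expensive correction, but they need a valid mixing bound. We also use a rare correction. Eden, Narayanan and Tětek [7] sample exact edges in sublinear time from uniformly random nodes, which a crawler does not have.

The closest work is by Benjamini and Morris [5]. For a regular graph of known size, they use birthday collisions to obtain an *approximately* uniform node in about $\sqrt N$ times the $L^2$ mixing time, without knowing that time. They also observe an $\Omega(\sqrt N)$ lower bound. Ben-Hamou, Oliveira and Peres [4] use intersections of paths to estimate the mixing time of a general graph from its number of edges. Bressan, Peserico and Pretto [6] use repeated visits to estimate stationary probabilities while seeing few states. All these methods have positive error.

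Our sampler uses the correspondence between balancing transports and Palm measures, due to Holroyd and Peres [12] and developed by Last and Thorisson [14]. The transport is a fractional version of the dyadic matching of Holroyd, Pemantle, Peres and Schramm [11]. The new step is to apply it to the array of collisions between a walk and many random super-nodes. Our lower bound starts from the random graph argument of Goldreich and Ron [10] and adds up its effect over logarithmically many scales.

Section 2 states and proves the results. Section 3 illustrates the mechanism, and Section 4 concludes.

## 2 Exact Sampling from Partial Crawls

Section 2.1 fixes notation and Section 2.2 states the theorems. Section 2.3 gives the construction shared by both upper bounds. Sections 2.4–2.6 prove the three theorems.

### 2.1 Preliminaries

Following [3], merge the seeds into one super-node $\mathcal S_n$. We keep edges between seeds as loops, each adding two to the degree. The resulting multigraph $G'$ is connected and has edge set $E$. Let $N\le|E|+1$ be its number of nodes. We assume $N\ge2$, since otherwise all edges are known.

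Let $P$ be the lazy random walk on $G'$, which stays put with probability $1/2$ and otherwise follows a uniform half-edge. It is reversible with stationary law $\pi(y)=d_y/(2|E|)$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$, and $\delta=1-\lambda_2$. A uniform half-edge at a $\pi$-distributed node gives a uniform edge, so it suffices to sample from $\pi$. Put
$$\theta=\frac{|E|}{M},\qquad \eta=1-\theta,\qquad \bar\pi(y)=\frac{d_y}{2M}=\theta\pi(y).$$
The crawler knows $\bar\pi$ at every node it has called.

Let $\tau_A=\min\{t\ge0:X_t\in A\}$ and $H=\max_y\mathbb E_\pi\tau_y$. We use the identity [1, Chapter 2]
$$\pi(y)\,\mathbb E_\pi\tau_y=\sum_{t\ge0}\bigl(P^t(y,y)-\pi(y)\bigr).$$
Its $t$-th term lies in $[0,(1-\delta)^t]$, and summing it over $y$ gives $\sum_{i\ge2}(1-\lambda_i)^{-1}$. Hence
$$\max\{N-1,\,1/\delta\}\le H\le\frac{2|E|}{\delta\,d_{\min}},\qquad \sum_{t<b}P^t(y,y)\le\pi(y)(b+H).\tag{1}$$
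By the commute time identity [1, Chapter 3], $H$ is at most $4|E|$ times the largest effective resistance. In particular $H\le4|E|N$. Summing covariances gives, for every function $g$,
$$\operatorname{Var}_\pi\Bigl(\frac1L\sum_{t<L}g(X_t)\Bigr)\le\frac{2\,\pi(g^2)}{\delta L}.\tag{2}$$

A **random super-node** is a random probability vector $m$ supported on crawled nodes. We measure its spread by
$$\|m\|^2=\sum_y\frac{m(y)^2}{\pi(y)},\qquad \kappa_1=\|\mathbb E m\|^2,\qquad \kappa_2=\mathbb E\|m\|^2 .$$

#### Motivation for Random Super-nodes

- *Collisions have a known mean.* For a stationary walk, $m(X_t)/\pi(X_t)$ has mean one on every graph. If the walk and $m$ are confined to the same part of the network, they collide too often. The excess measures the missing part.
- *Many super-nodes give many collisions.* With a fixed super-node, $L$ steps give order $L$ collisions and relative fluctuations of order $L^{-1/2}$. If the number of super-nodes grows with $L$, there are order $L^2$ collisions and the fluctuations are of order $1/L$. These fluctuations will be the tail of the running time.

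### 2.2 Main Results

Implicit constants in the theorems are absolute.

**Theorem 1.** *There is an $M$-exact crawler, with no input other than $I_n$ and $M$, whose expected number of walk steps and API calls is*
$$O\bigl(\sqrt{H/\delta}\,\log M+\eta N\bigr)$$
*on every network with $|E|\le M\le2|E|$.*

For a connected regular graph with one seed and $M=|E|$, the bound is $O(\sqrt N\,\delta^{-1}\log N)$ by (1). When only API calls are counted, $H$ can be replaced by $N$, whatever the degrees.

**Theorem 2.** *For every integer $\beta\ge1$ there is an $M$-exact crawler whose expected number of API calls is*
$$O\bigl((\beta+\sqrt{N/\delta}\,)\log M+\eta N\bigr)$$
*on every network with $|E|\le M$ and $\delta\ge\beta^{-1}\ln(4|E|)$.*

A poor choice of $\beta$ affects the cost but never the law of the output. The single choice $\beta=\lceil\sqrt N\rceil$ gives $O(\sqrt{N/\delta}\log M+\eta N)$ simultaneously for all $\delta\ge\ln(4|E|)/\sqrt N$.

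**Theorem 3.**

*(a) Every $M$-exact crawler makes at least $\eta(N-1)$ expected API calls on every network with $|E|\le M$.*

*(b) There are constants $c,C>0$ with the following property. Let $r\ge C$ be a power of four, let $\ell\ge16$ and $1\le k\le r^{1/4}$ be integers, and put $N=2r\ell$. Consider the connected simple graphs with $N$ nodes, $r(3\ell+2)$ edges, degrees in $\{3,4\}$ and one seed. Suppose a crawler returns $k$ independent uniform edges on all of them, or $k$ independent uniform nodes on all of them. Then on one of them, with $\delta\ge c/\ell$ and $H\le CN$, its expected number of API calls is at least*
$$c\,k\,\ell\sqrt r\,\log r .$$

On this graph $\sqrt{H/\delta}=O(\ell\sqrt r)$, so Theorem 1 is sharp whenever $\log r=\Omega(\log N)$. The crawler in (b) may be designed for the given $r$ and $\ell$. Combining this with Theorem 2 at $\beta=\lceil\gamma^{-1}\ln(4M)\rceil$ determines the optimal cost of a crawler that knows $|E|$ and is exact on every network. Its worst case over connected graphs with at most $N$ nodes and gap at least $\gamma$ is
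$$\Theta\bigl(\sqrt{N/\gamma}\,\log N\bigr)\quad\text{API calls}.$$
This holds for $\gamma$ between $N^{-1+a}$ and a small constant, for any fixed $a>0$.

**Corollary 1 (exact inference).** *Let $M=|E|$, and let $e_1,\dots,e_k$ come from independent runs of either crawler. On every network, $\hat\mu=\frac{|E|}{k}\sum_if(e_i)$ is unbiased for $\mu(G)$. If $0\le f\le1$, then*
$$\mathbb P\bigl(|\hat\mu-\mu(G)|\ge\varepsilon|E|\bigr)\le2e^{-2k\varepsilon^2}.$$
*If $f$ is an indicator, put $p=\mu(G)/|E|$ and $x=\sum_if(e_i)$. Under any prior on labeled networks with $M$ edges,*
$$\mathbb P(p\mid x)\propto\mathbb P(p)\,p^x(1-p)^{k-x}.$$

*Proof.* The edges are independent and uniform. Apply Hoeffding's inequality and Bayes' rule. ∎

**Remark 1.** Runs that are aborted at a fixed budget should be counted, since discarding them can cause bias. Let $q_\perp$ be the probability of aborting and $q_1$ the probability of finishing with $f=1$. Exactness gives $q_1\le p\le q_1+q_\perp$ for any $M\ge|E|$. Both endpoints are observable binomial parameters.

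### 2.3 The Matching Crawler

Fix integers $b,\beta\ge1$ and a procedure that generates independent copies of a random super-node. Let $J$ be the least $j\ge0$ with $2^j\beta\ge N$.

**The array.** A *configuration* $\omega$ consists of a path with $2^Jb$ positions, cut into $2^J$ segments of length $b$, and super-nodes $m_1,\dots,m_{2^J}$. Let $\Pi$ be the law under which the path is a stationary walk and the super-nodes are i.i.d. and independent of it. A *cell* is a pair $c=(a,i)$ of a segment and a super-node. Its weight is
$$w(c)=\frac1b\sum_{t\in\text{segment }a}\frac{m_i(X_t)}{\bar\pi(X_t)}.$$

For $0\le j\le J$, partition the array of cells into dyadic squares of side $2^j$, the *squares of level $j$*. Put $\Delta(B)=\sum_{c\in B}(w(c)-1)$. Each square has a *supply* $U$ and a *demand* $D$. For a cell, $U(c)=w(c)$ and $D(c)=1$. For a larger square with quarters $B'$,
$$U(B)=\sum_{B'}\Delta(B')^+,\qquad D(B)=\sum_{B'}\Delta(B')^-,$$
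where $x^\pm=\max\{\pm x,0\}$. In all cases $U-D=\Delta$. We read $0/0$ as $0$.

**Forward pass.**

1. Choose a uniform cell $(a,i)$ and a uniform time $t$ in segment $a$. Draw the super-nodes, draw $X_t$ from $m_i$, and run $P$ from $X_t$ in both directions of time.
2. Move a token through the squares containing this cell, from level $0$ to level $J$. At $B$ it *survives* with probability $\Delta(B)^+/U(B)$. Otherwise it is *matched* and stops rising.
3. If it is matched at $B$, descend to a quarter $B'$ with probability $\Delta(B')^-/D(B)$, and continue in this way down to a cell. Return the position of the walk at a uniform time in that cell's segment.
4. If it survives level $J$, the pass fails.

The configuration is generated only as needed. On entering level $j+1$, two fair coins place the current square inside its parent. The crawler then extends the path by $2^jb$ steps at the appropriate end and draws $2^j$ new super-nodes.

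At level $j$ the crawler also advances a breadth-first search (BFS) of $G'$ to $2^j\beta$ called nodes. The search finishes exactly at level $J$, so $J$ need not be known in advance. After a failure the crawler knows the whole graph, and hence $\pi$ and $\eta$. It then repeats the following pass independently until a node is returned.

**Backward pass.** Draw $y$ from $\pi$. With probability $\eta$, return $y$. Otherwise start as in step 1, but with $X_t=y$. Move a token upward, letting it survive $B$ with probability $\Delta(B)^-/D(B)$. Return $y$ if it survives level $J$, and abandon the pass as soon as it does not survive.

**Lemma 1.** *On every network with $|E|\le M$, the returned node has law $\pi$. The expected number of backward passes is at most one.*

*Proof.* By reversibility, given the starting cell $c=(a,i)$ and time $t$, the forward configuration has density $m_i(X_t)/\pi(X_t)$ with respect to $\Pi$. Averaging over $t$, the pair $(c,\omega)$ has law
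$$\theta\,4^{-J}\,w(c)\,\Pi(d\omega).\tag{3}$$

Fix $\omega$ and start mass $w(c)$ at each cell $c$. By induction on the level, mass $U(B)$ reaches $B$ and mass $\Delta(B)^+$ survives it. The mass matched at $B$ is therefore $U(B)-\Delta(B)^+=D(B)-\Delta(B)^-$.

For a cell $c$, let $B_0\subset\dots\subset B_J$ be the squares containing it, and put
$$u_j(c)=\prod_{l<j}\frac{\Delta(B_l)^-}{D(B_l)}.$$
Since $D(B_0)=1$, a descent from $B_j$ ends at $c$ with probability
$$\prod_{l<j}\frac{\Delta(B_l)^-}{D(B_{l+1})}=\frac{u_j(c)}{D(B_j)}.$$
So $c$ receives mass $u_j(c)-u_{j+1}(c)$ from level $j$, and $1-u_{J+1}(c)$ in total.

Let $\nu(y)$ be the probability that the forward pass returns $y$. Take $\omega\sim\Pi$, an independent uniform cell $c$, and a uniform time $t$ in its segment. By (3) and stationarity,
$$\nu(y)=\theta\,\mathbb E\bigl[(1-u_{J+1}(c))\mathbf 1\{X_t=y\}\bigr]=\theta\pi(y)-\theta\,\mathbb E\bigl[u_{J+1}(c)\mathbf 1\{X_t=y\}\bigr].$$

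In a backward pass, $(\omega,c,t)$ has exactly this law, and the token survives with probability $u_{J+1}(c)$. One such pass therefore returns $y$ with probability
$$\eta\pi(y)+\theta\,\mathbb E\bigl[u_{J+1}(c)\mathbf 1\{X_t=y\}\bigr]=\pi(y)-\nu(y).$$
Its success probability equals the failure probability $q=1-\sum_y\nu(y)$ of the forward pass. If $q=0$, then $\nu=\pi$. Otherwise the output has law $\nu+q\cdot(\pi-\nu)/q=\pi$, and the expected number of backward passes is $q\cdot(1/q)=1$. ∎

**Lemma 2.** *Let*
$$v_j=\Bigl(\frac{\kappa_1+2^{-j}\kappa_2}{\delta\,2^jb}\Bigr)^{1/2}.$$
*The forward token survives level $j$ with probability at most $\eta+v_j$. A backward token does so with probability at most $v_j$.*

*Proof.* Fix a square $B$ of level $j$ and put $Z=\theta\,4^{-j}\sum_{c\in B}w(c)$. Its law under $\Pi$ does not depend on $B$. By (3), the forward survival probability is
$$\theta\,4^{-j}\,\mathbb E_\Pi\Delta(B)^+=\mathbb E_\Pi(Z-\theta)^+\le\eta+\mathbb E_\Pi(Z-1)^+.$$
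Starting instead with unit mass in each cell, the backward survival probability is
$$4^{-j}\,\mathbb E_\Pi\Delta(B)^-=\mathbb E_\Pi(1-Z/\theta)^+\le\mathbb E_\Pi(1-Z)^+.$$

Let $\bar m$ be the average of the $2^j$ super-nodes of $B$. Then $Z$ is the average of $\bar m(X_t)/\pi(X_t)$ over $2^jb$ consecutive times. Given $\bar m$, it has mean one. Also $\mathbb E\|\bar m\|^2\le\kappa_1+2^{-j}\kappa_2$ by independence. So (2) gives $\operatorname{Var}Z\le2v_j^2$, and
$$\mathbb E(Z-1)^+=\mathbb E(1-Z)^+=\tfrac12\mathbb E|Z-1|\le v_j.\qquad∎$$

Lemma 1 holds for every choice of $b$, $\beta$ and the super-node law. We may therefore choose them by an independent pilot crawl. An unlucky pilot affects only the cost.

### 2.4 Proof of Theorem 1

Write $\Lambda=\sqrt{H/\delta}$, so that $1/\delta\le\Lambda\le H$ by (1). Our super-nodes will be empirical distributions of walks. Lemma 3 bounds $\kappa_2$, Lemma 4 uses tours to control $\kappa_1$, and Lemma 5 finds the right length $b$.

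**Lemma 3.** *Let $m$ be the empirical distribution of $X_0,\dots,X_{b-1}$. For every initial law, $\mathbb E\|m\|^2\le2(1+H/b)$.*

*Proof.* Let $V_y=b\,m(y)$ count the visits to $y$. By the Markov property and (1),
$$\mathbb EV_y^2\le2\,\mathbb EV_y\sum_{t<b}P^t(y,y)\le2\pi(y)(b+H)\,\mathbb EV_y.$$
Divide by $b^2\pi(y)$ and sum over $y$. ∎

A *tour* from a crawled set $A$ starts at a node of $A$ chosen proportionally to degree. It ends at time $\xi=\min\{t\ge1:X_t\in A\}$. Put $\alpha=\mathbb P_\pi(\tau_A<b)$. The next lemma combines a truncated Kac formula with rejection sampling from a regeneration cycle, as in [2].

**Lemma 4.** *We have $\alpha=\pi(A)\,\mathbb E[\xi\wedge b]$. In $b$ expected steps one can generate a node whose law is at most $\pi/\alpha$ pointwise.*

*Proof.* Reversing time gives
$$\pi(A)\,\mathbb P(X_t=y,\ \xi>t)=\pi(y)\,\mathbb P_y(\tau_A=t).$$
Summing over $y$ and $t<b$ proves the identity.

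Run a tour for $\xi\wedge b$ steps and draw $t$ uniformly from $\{0,\dots,b-1\}$. Return $X_t$ if $t<\xi$, and otherwise repeat. The output has law $\pi(y)\mathbb P_y(\tau_A<b)/\alpha$. An attempt has mean cost $\mathbb E[\xi\wedge b]$ and succeeds with probability $\mathbb E[\xi\wedge b]/b$. By Wald's identity the total mean cost is $b$. ∎

**The pilot.** In round $k=1,2,\dots$, set $b=2^k$ and do the following with fresh randomness.

1. Advance the BFS to $b$ nodes. If it finishes, return a uniform edge directly.
2. Walk from $\mathcal S_n$ and let $A=\{X_0,\dots,X_{b-1}\}$.
3. Run $\lceil512\,kb\,\bar\pi(A)\rceil$ tours from $A$, each cut off after $b$ steps. Let $\hat\alpha$ be $\bar\pi(A)$ times their average length. If $\hat\alpha\ge1/4$, accept $(A,b)$ and end the pilot.

**Lemma 5.** *Suppose $\theta\ge1/2$. The pilot has expected cost $O(\Lambda\log(2\Lambda))$. Its final values satisfy $\mathbb Eb=O(\Lambda)$ and $\mathbb E[\alpha^{-1};\ \text{a pair is accepted}]\le16e$.*

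*Proof.* By Lemma 4, the tours of round $k$ have mean total length at most $512kb\alpha+b$. So the round has expected cost $O(k2^k)$. Given $A$, the variable $Y=512k\hat\alpha$ is a sum of independent $[0,1]$-valued variables, and $\mathbb EY=512k\theta\alpha$. The round accepts when $Y\ge128k$.

If $\alpha<1/(8e)$, the Chernoff bound shows that it accepts with probability at most
$$(4e\alpha)^{128k}\le8e\alpha\,2^{-k}.$$
Such pairs contribute at most $\sum_k8e2^{-k}=8e$ to the expectation of $\alpha^{-1}$. The other pairs also contribute at most $8e$.

Now let $b\ge256\Lambda$. Chebyshev's inequality and (2), applied to $g=\mathbf 1_A/\pi(A)$, give $1-\alpha\le2/(\delta b\,\pi(A))$. If $m$ is the empirical distribution of the walk defining $A$, Cauchy–Schwarz gives $1/\pi(A)\le\|m\|^2$. By Lemma 3,
$$\mathbb E(1-\alpha)\le\frac4{\delta b}+\frac{4H}{\delta b^2}\le\frac1{32}.$$
Hence $\alpha\ge3/4$ with probability at least $7/8$. For such a set $A$ we have $\mathbb EY\ge192k$ and $\operatorname{Var}Y\le512k$, so the round rejects with probability at most $1/8$.

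Thus every round with $2^k\ge256\Lambda$ ends the pilot with probability at least $3/4$. Summing $2^k$ and $k2^k$ against the probability of reaching round $k$ gives the remaining bounds. ∎

*Proof of Theorem 1.* Run the pilot, which ends at the latest when $2^k\ge N$. If it accepts $(A,b)$, run the matching crawler with $\beta=b$. To generate a super-node, draw a starting node by Lemma 4 and take the empirical distribution of $b$ positions of a walk from it. Conditionally on the pilot, the output is exact by Lemma 1.

A super-node costs at most $2b$ expected steps. Stationarity of $\pi$ gives $\mathbb Em\le\pi/\alpha$, so $\kappa_1\le1/\alpha$. Lemma 3 bounds $\kappa_2$. With $L_j=2^jb$ we obtain
$$v_j^2\le\frac3{\alpha\delta L_j}+\frac{2\Lambda^2}{L_j^2}.$$

Level $0$ has expected cost $O(b)$. Given that it is reached, level $j+1$ has expected cost $O(L_j)$. By Lemma 1 and Wald's identity, all backward passes together have expected cost at most that of a single backward pass. Since $L_j<N$ for $j<J$, Lemma 2 bounds the expected cost, given the pilot, by
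$$O\Bigl(b+\sum_{j<J}L_j(\eta+v_j)\Bigr)=O\Bigl(b+\eta N+\sqrt{\frac N{\alpha\delta}}+\Lambda\log N\Bigr).\tag{4}$$
Average over the pilot using Lemma 5. The theorem follows because $N\le2H$ and $\log(2H)=O(\log M)$. ∎

**Remark 2 (general reversible chains).** The proof applies to any finite irreducible lazy reversible chain that can be simulated from visited states and whose normalized stationary probabilities can be evaluated there. Take $\theta=1$. Replace the BFS by an independent walk that finishes when its visited states have total mass one. Conditionally on this walk's duration $R$, (4) holds with $R$ in place of $N$. Matthews' cover time bound [1, Chapter 2] gives $\mathbb ER=O(H\log N)$. By Jensen's inequality, an exact stationary sample costs $O(\sqrt{H/\delta}\log(2H))$ expected steps. For the Metropolis walk on a connected graph, this gives exactly uniform *nodes* when $|V|$ is known.

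### 2.5 Proof of Theorem 2

Revisiting a node needs no API call, so we now build super-nodes from distinct nodes. First advance the BFS to $\beta$ nodes, and sample directly if it finishes. We may thus assume $\beta<N$.

A *sweep* runs the walk until the first time $\sigma\ge\beta$ at which $\{X_\beta,\dots,X_\sigma\}$ has $\beta$ elements. It makes at most $2\beta$ calls. Our super-node $m$ is the uniform distribution on this set, for a sweep started at $\mathcal S_n$. Put $s=\mathbb E_\pi\sigma$.

**Lemma 6.** *Suppose $\delta\beta\ge\ln(4|E|)$. Then:*

*(i) $\kappa_1\le3s/\beta$ and $\kappa_2\le3sN/\beta^2$.*

*(ii) For every node $x$, $\mathbb E_x\sigma\le3s/2$ and $\mathbb P_x(\sigma\ge s/4)\ge1/24$.*

*(iii) From any node, a walk of $L$ steps makes at most $48\beta(1+4L/s)$ expected calls.*

*Proof.* We have $|P^\beta(x,y)/\pi(y)-1|\le2|E|e^{-\delta\beta}\le1/2$. Consequently $s/2\le\mathbb E_x\sigma\le3s/2$ for all $x$.

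(i) If $m(y)>0$, then $X_{t+\beta}=y$ for some $0\le t<\sigma$. By the Markov property at time $t$,
$$\mathbb P(m(y)>0)\le\sum_{t\ge0}\mathbb P(\sigma>t)\cdot\tfrac32\pi(y)\le3s\,\pi(y).$$
Both bounds follow because $m(y)\in\{0,1/\beta\}$.

(ii) A sweep started later along the same path ends no earlier. So, given the past at a time $t<\sigma$, the remaining duration has mean at most $3s/2$. Therefore
$$\mathbb E_x\sigma^2\le2\sum_{t\ge0}\mathbb E_x[\sigma-t;\ \sigma>t]\le3s\,\mathbb E_x\sigma.$$
The Paley–Zygmund inequality gives $\mathbb P_x(\sigma\ge\frac12\mathbb E_x\sigma)\ge\mathbb E_x\sigma/(12s)\ge1/24$.

(iii) Cut the walk into consecutive sweeps. By (ii), the expected number needed to cover $L$ steps is at most $24\lceil4L/s\rceil$. ∎

*Proof of Theorem 2.* Run $q=\lceil192\ln(2M)\rceil$ independent sweeps from $\mathcal S_n$, at a cost of $O(\beta\log M)$ calls. Let $b$ be their average duration, rounded up. Then run the matching crawler. By Lemma 1 it is exact whatever the gap.

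Now assume $\delta\beta\ge\ln(4|E|)$. Lemma 6(ii) gives $\mathbb Eb\le3s$. By the Chernoff bound, at least $q/48$ pilot sweeps last $s/4$ or longer, except with probability $e^{-q/192}\le1/N$. No run makes more than $N$ calls, so this exception contributes at most one to the expectation.

Outside the exception, $b\ge s/192$. Put $K_j=2^j\beta$. For $j<J$ we have $K_j<N$, so Lemma 6(i) gives
$$v_j^2\le\frac{576}{\delta K_j}\Bigl(1+\frac N{K_j}\Bigr)\le\frac{1152\,N}{\delta K_j^2}.$$
By Lemma 6(iii), level $0$ makes $O((1+b/s)\beta)$ expected calls. Level $j+1$, if reached, makes $O((1+b/s)K_j)$. Backward passes make none, since the graph has been read by then. By Lemma 2, the expected number of calls given the pilot is
$$O\Bigl(\bigl(1+b/s\bigr)\bigl(\beta+\eta N+\sqrt{N/\delta}\,\log N\bigr)\Bigr).$$
Averaging over $b$ completes the proof. ∎

### 2.6 Proof of Theorem 3

*Proof of (a).* Let $y$ be a node other than a seed. Attach to $y$ a path of $M-|E|$ new edges. On the enlarged graph the crawler returns a new edge with probability $\eta$, and it must call $y$ to do so. The runs on the two graphs agree until $y$ is called. So $y$ is called with probability at least $\eta$ on the original graph too. Sum over $y$. ∎

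For (b), we show that the crawler must pay separately for each scale at which a community could be hidden.

**The graphs.** Fix a simple cubic bipartite graph $F$ with $\ell$ nodes on each side and Laplacian gap at least an absolute constant $c_0>0$. Such graphs exist by the standard random construction of expanders (see [13]). Take $r$ copies of $F$, called *clusters*, and name each node by its cluster and its position in $F$. The seed is a fixed right node of cluster $1$.

In each cluster, independently choose a uniform ordered quadruple of distinct left nodes. These are the *ports* $\mathrm{out}_1,\mathrm{in}_1,\mathrm{out}_2,\mathrm{in}_2$. Given permutations $\psi_1,\psi_2$ of the clusters, add a *link* from port $\mathrm{out}_a$ of cluster $i$ to port $\mathrm{in}_a$ of cluster $\psi_a(i)$, for all $a$ and $i$. The graph is simple and has the required size and degrees.

Call $(\psi_1,\psi_2)$ *good* if the 4-regular multigraph it defines on the clusters has second adjacency eigenvalue at most $3.5$. By Friedman's theorem [8, Theorem 1.1, degree four], two independent uniform permutations are good with probability $1-O(1/r)$. For a good pair and any ports, the graph is connected, $\delta\ge c/\ell$ and $H\le CN$ (Lemma 9 in the Appendix).

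A *probe* is a call at a port whose link has not yet been seen. It reveals one new value $\psi_a^{\pm1}(i)$ at a discovered cluster $i$. Let $T$ be the number of probes and $Q$ the number of calls.

**Lemma 7.** *For fixed permutations and random ports, $\mathbb ET\le24\,\mathbb EQ/\ell$.*

*Proof.* Given the history, the unseen ports of a cluster are uniformly placed among the left nodes that have been neither called nor revealed as ports. During the first $\ell/4$ calls in that cluster there are at least $\ell-\ell/4-4\ge\ell/2$ such nodes. So each of these calls is a probe with probability at most $8/\ell$. At most $4Q/\ell$ clusters receive more than $\ell/4$ calls, and each accounts for at most four probes. ∎

From now on we treat the ports as part of the crawler's internal randomness, so that it sees the permutations only through probes. Wherever its behavior is undefined, we let it halt. Let $\mathbb P_0$ be the law with independent uniform permutations, and put $Y=T/\sqrt r$.

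**Lemma 8.** *If $r$ is large enough, every power of two $\rho\in[8k,\ kr^{1/10}]$ satisfies*
$$\mathbb E_0\min\{\rho,\ Y^2/\rho\}\ge k/128.$$

*Proof.* Put $\varepsilon=1/\rho\le1/8$ and $K=\rho\sqrt r\le r^{17/20}\le r/8$. Define a law $\mathbb P_\varepsilon$ by deleting a uniform set $W\subset\{2,\dots,r\}$ of $\varepsilon r$ clusters and taking uniform permutations of the rest. We bound $\mathbb P_\varepsilon(T>K)$ from both sides.

*Lower bound.* Starting from $\mathbb P_\varepsilon$, choose a uniform cluster $x\notin W$. Insert the clusters of $W$ into the cycle of $\psi_1$ between $x$ and $\psi_1(x)$, and let $\psi_2$ fix them. The new graph has the correct size and degrees. By Friedman's theorem it is connected with probability at least $1/2$.

At least a fraction $\varepsilon/2$ of its edges, and of its nodes, lie inside clusters of $W$. By exactness, some output lies there with probability at least
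$$\tfrac12\bigl(1-(1-\varepsilon/2)^k\bigr)\ge k\varepsilon/8.$$
For this to happen, the crawler must probe an end of the former link from $x$ to $\psi_1(x)$. Until then its run agrees with the run under $\mathbb P_\varepsilon$, which does not use $x$. That link is among the first $K$ probed with probability at most $K/((1-\varepsilon)r)\le2K/r$. Hence
$$\mathbb P_\varepsilon(T>K)\ge\frac k{8\rho}-\frac{2\rho}{\sqrt r}\ge\frac k{16\rho},\tag{5}$$
where the last step uses $\rho^2\le kr^{9/20}$.

*Upper bound.* Consider the $t$-th probe, with $t\le K$. Suppose $h<t$ values of the probed permutation are known, and $z\le t$ discovered clusters are possible answers. The probability of receiving one of these is
$$p=\frac z{r-h}\ \text{ under }\mathbb P_0,\qquad p'=\frac z{r-\varepsilon r-h}\ \text{ under }\mathbb P_\varepsilon.$$
Given whether it is old or new, the answer is uniform on the same set under both laws, by the symmetry of $W$. Since $p'\le4t/(3r)\le1/6$, the relative entropy of this answer is at most
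$$\frac{(p-p')^2}{p'(1-p')}=\frac{p'}{1-p'}\Bigl(\frac{\varepsilon r}{r-h}\Bigr)^2\le\frac{3t\varepsilon^2}r=\frac{3t}{K^2}.$$

Let $\mathrm{KL}$ be the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_\varepsilon$, restricted to the internal randomness and the first $T\wedge K$ answers. The chain rule gives $\mathrm{KL}\le3\,\mathbb E_0[(T\wedge K)^2]/K^2$. These data determine the event $\{T>K\}$. Relative entropy dominates squared Hellinger distance, so
$$\Bigl(\sqrt{\mathbb P_\varepsilon(T>K)}-\sqrt{\mathbb P_0(T>K)}\Bigr)^2\le\mathrm{KL}.$$
It follows that
$$\mathbb P_\varepsilon(T>K)\le2\,\mathbb P_0(T>K)+2\,\mathrm{KL}\le\frac{8\,\mathbb E_0[(T\wedge K)^2]}{K^2}=8\,\mathbb E_0\min\{1,Y^2/\rho^2\}.$$
Combine this with (5) and multiply by $\rho/8$. ∎

*Proof of (b).* Pairs that are not good contribute $O(\rho/r)$ to the expectation in Lemma 8, which is at most $k/256$ for large $r$. Thus
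$$\mathbb E_0\bigl[\min\{\rho,Y^2/\rho\};\ \text{good}\bigr]\ge k/256$$
for $\Omega(\log r)$ powers of two $\rho$. For every $Y\ge0$, the sum of $\min\{\rho,Y^2/\rho\}$ over all powers of two is at most $4Y$. Summing over $\rho$ gives
$$\mathbb E_0[T;\ \text{good}]=\Omega(k\sqrt r\log r).$$
Some good pair therefore has $\mathbb ET=\Omega(k\sqrt r\log r)$. By Lemma 7, some placement of the ports for this pair has $\mathbb EQ=\Omega(k\ell\sqrt r\log r)$. ∎

## 3 Illustrative Example

This section is informal. Compare a cubic expander on $N$ nodes with a lopsided cubic dumbbell, made of expanders on $0.9N$ and $0.1N$ nodes joined by two edges. The seeds lie in the large bell, and only the small bell has edges with $f=1$.

Tours of total length $o(N)$ typically miss the joining edges. They report $\hat\mu=0$ with no empirical variance, although a tenth of the edges have $f=1$. A posterior built from these tours is concentrated on the wrong value.

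The matching crawler also misses the joining edges at first. However, its walk and super-nodes share only $0.9N$ nodes, so the cells have average supply near $10/9$ against demand $1$. About one token in ten stays unmatched as the squares grow. This is the share of runs that must end in the small bell, and these runs continue until they reach it.

On the expander, supply and demand differ only by fluctuations. The probability of continuing beyond $L$ steps is then of order $\sqrt N/L$. Each doubling of $L$ between $\sqrt N$ and $N$ adds order $\sqrt N$ to the expected cost. Lemma 8 shows that every exact crawler pays a similar charge on logarithmically many scales.

## 4 Conclusions

Once the size of a network is known, a crawler can sample it exactly without any assumption on mixing. On well-connected networks it reads only a vanishing fraction of the nodes on average. The spectral gap then governs the cost of inference but has no effect on its validity. The optimal cost is $\Theta(\sqrt{N/\delta}\log N)$ API calls for $\delta\ge N^{-1+\Omega(1)}$, plus a term linear in the slack of the size bound.

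We have counted walk steps and API calls, and have not optimized the computation between them. We also leave open whether one parameter-free crawler attains the optimal number of calls for all gaps below about $N^{-1/2}$.

## 5 Appendix

**Lemma 9.** *For a good pair of permutations and any ports, the graph of Section 2.6 is connected, $\delta=\Omega(1/\ell)$ and $H=O(N)$.*

*Proof.* The graph is connected because $F$ and the multigraph of clusters are. For a function $\varphi$ on the nodes, put $\mathcal E=\sum_{\{x,y\}\in E}(\varphi(x)-\varphi(y))^2$. Let $\varphi_i$ be its average on cluster $i$ and $\bar\varphi$ its overall average. The gap of $F$ gives
$$\sum_i\sum_{x\in\text{cluster }i}(\varphi(x)-\varphi_i)^2\le\mathcal E/c_0.\tag{6}$$

For a link from $x$ in cluster $i$ to $y$ in cluster $j$,
$$(\varphi_i-\varphi_j)^2\le3\bigl[(\varphi_i-\varphi(x))^2+(\varphi(x)-\varphi(y))^2+(\varphi(y)-\varphi_j)^2\bigr].$$
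Each node lies on at most one link, and the multigraph of clusters has Laplacian gap at least $1/2$. Hence
$$\sum_i(\varphi_i-\bar\varphi)^2\le2\sum_{\text{links}}(\varphi_i-\varphi_j)^2\le6(1+1/c_0)\,\mathcal E.\tag{7}$$

Together, (6) and (7) give $\sum_x(\varphi(x)-\bar\varphi)^2=O(\ell\,\mathcal E)$. The degrees are bounded, so the variational formula for the gap yields $\delta=\Omega(1/\ell)$.

They also give $(\varphi(x)-\varphi(y))^2=O(\mathcal E)$ for all nodes $x,y$. By Dirichlet's principle, all effective resistances are $O(1)$. The commute time identity then gives $H=O(|E|)=O(N)$. ∎
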